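# Generative Models Need No Separability: Efficient Estimation in Exponential Families from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In special models, such as Naive Bayes and isotropic Gaussians, generative estimators converge from a number of samples logarithmic in the dimension $p$. We show that this holds in any exponential family whose standardized sufficient statistic has a bounded Cheeger constant and whose parameters are polynomially bounded. In general, with Cheeger constant $\psi$, an explicit estimator is sub-Gaussian at the Cramér–Rao variance, up to a factor $1+\varepsilon$, after $\psi^2$ times logarithmically many samples. No separability, sparsity or incoherence is assumed, and the sufficient statistic need not have a density. The factor $\psi^2$ is necessary, and the MLE can need polynomially many samples. We also show that, near every well-conditioned model, discriminative estimators need order $s$ samples to locate $s$ coefficients of unit size. This gives an exponential gap between the two approaches in every well-conditioned log-concave family.

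## 1 Introduction

Suppose that a label $Y\in\{0,1\}$ selects one of two members $P_{\theta_0},P_{\theta_1}$ of an exponential family, from which the covariates $X$ are drawn. The log-odds of $Y$ given $X$ are then affine in the sufficient statistic, with coefficient vector $\Delta=\theta_1-\theta_0\in\mathbb R^p$. The generative approach estimates $\theta_0$ and $\theta_1$, while the discriminative approach fits the log-odds directly. Ng and Jordan [1] argued that Naive Bayes approaches its limiting error after about $\log p$ samples, whereas logistic regression can need about $p$.

Prasad, Niculescu-Mizil and Ravikumar [2] asked how far this extends. They bounded the "burn-in" of likelihood estimators, meaning the sample size at which the $\ell_\infty$ rate $\sqrt{\log p/n}$ takes hold, through the *separability* of the loss. For isotropic Gaussians their burn-in is $\log p$, and it grows as the loss becomes less separable. Two questions remain. Is a long burn-in a property of the model, or only of the estimator? And is the burn-in of discriminative methods unavoidable?

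To motivate our machinery, note that the MLE is a nonlinear function of $p$ noisy averages. Its bias accumulates over all of them, even when only one coordinate is of interest. The classical unbiased estimator avoids this, but its error is the logarithmic gradient of the density of a sum of $n$ random vectors. When $n\ll p$, that density can be far from Gaussian, or may not exist. We control its logarithmic gradient by shifting the sum one summand at a time, with each summand correcting the error left by the previous ones. We call the property that permits this *steerability*.

Our main result (Theorem 4) gives an estimator such that, for every direction $u$,

$$\mathbb P\Big(\langle u,\hat\theta-\theta\rangle>(1+\varepsilon)\sqrt{2t\,u^T\Sigma^{-1}u/n}\Big)\le 2e^{-t}\quad\text{once}\quad n\ge \frac{C\psi^2}{\varepsilon^{2}}\Big(t+\log\frac{\psi R}{\varepsilon}\Big).$$

Here $\Sigma$ is the Fisher information and $R$ is a crude bound on $\theta$ and $\Sigma$. The dimension does not otherwise appear. A Poincaré inequality alone gives asymptotic normality at the efficient variance, and there is a parallel result for dependent binary features. On the discriminative side, we prove a lower bound near each individual model, so the two approaches are compared on the same problems.

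## 2 Background and Setup

Let $h$ be a base measure and $\phi$ a statistic with values in $\mathbb R^p$, $p\ge2$. We consider

$$P_\theta(dx)=\exp\big(\langle\theta,\phi(x)\rangle-A(\theta)\big)\,h(dx),$$

with $\theta$ in the interior of the natural parameter space. We observe $n$ samples from each class, and drop the class index when discussing one class. We write $|\cdot|$ for the Euclidean norm and $C$ for universal constants.

Let $\mu$ and $\Sigma=\Sigma_\theta\succ0$ be the mean and covariance of $\phi(X)$, and put

$$Z=\Sigma^{-1/2}(\phi(X)-\mu),\qquad T=\sum_{i=1}^n\phi(x_i),\qquad L_n=\Sigma^{-1}(T/n-\mu).$$

Let $\|u\|_\theta^2=u^T\Sigma^{-1}u$ and $\sigma_j=\|e_j\|_\theta$. The variance of $\langle u,L_n\rangle$ is $\|u\|_\theta^2/n$, the Cramér–Rao bound.

We say that $Z$ has *Poincaré constant* $\kappa$ if $\operatorname{Var}g(Z)\le\kappa\,\mathbb E|\nabla g(Z)|^2$ for all $C^1$ functions $g$ with bounded gradient. It has *Cheeger constant* $\psi$ if $\min_c\mathbb E|g(Z)-c|\le\psi\,\mathbb E|\nabla g(Z)|$ for all bounded $C^1$ functions $g$. Neither condition requires a density. We use three running examples.

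**Log-concave families (LC).** Here $\phi(x)=x$ and $h$ has a log-concave density. This includes a Gaussian of known covariance truncated to any known convex set. The Kannan–Lovász–Simonovits (KLS) theorem [3], with the equivalence of the two constants for log-concave laws [4], gives $\psi\le C$. Using instead the published bound $\psi^2\le C\log p$ [5] multiplies our sample sizes for (LC) by $\log p$.

**Pairwise Markov random fields (MRF).** Here $X\in\mathbb R^N$, and there is one $C^1$ feature $\phi_{ij}(x_i,x_j)$ for each edge of a known graph of maximum degree $d$. Its partial derivatives are bounded by one, so $\phi$ is $\sqrt{2d}$-Lipschitz. If $X$ has Cheeger constant $\psi_X$, we can take $\psi^2=2d\,\psi_X^2/\lambda_{\min}(\Sigma)$.

**Binary features (BIN).** Here $\phi(x)=x\in\{0,1\}^p$, and the Glauber dynamics has a spectral gap: $\operatorname{Var}g\le C_G\sum_j\mathbb E\operatorname{Var}(g\mid X_{-j})$ for all $g$, where $C_G\ge1$. Naive Bayes has $C_G=1$.

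**Generative Model Estimation.** Let $\nu_n$ be the $n$-fold convolution of the image of $h$ under $\phi$. Then $T$ has law $e^{\langle\theta,s\rangle-nA(\theta)}\nu_n(ds)$. Let $\varphi_\delta$ be the $\mathcal N(0,\delta^2I)$ density and $G$ an independent standard Gaussian vector. Our general estimator is

$$\hat\theta=-\nabla\log(\nu_n*\varphi_\delta)(T+\delta G).\tag{1}$$

For (LC) and (BIN) no smoothing is needed. Writing $\nu_n$ also for its density or mass function, we use respectively

$$\hat\theta=-\nabla\log\nu_n(T),\qquad\qquad \hat\theta_j=\log\frac{\nu_n(T-e_j)}{\nu_n(T)}.\tag{2}$$

The formulas in (2) are classical [6, 7]. The first is the minimum variance unbiased estimator.

**Discriminative Model Estimation.** The conditional law of $Y$ given $X$ is logistic in $\phi(X)$ whatever $h$ is. We therefore call an estimator *discriminative* if it uses the data and $\phi$, but not $h$. This includes logistic regression with any penalty.

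**Outline.** Section 3 proves two general theorems about sums of independent vectors. Section 4 derives $\ell_\infty$ bounds for both approaches, and Section 5 treats $\ell_2$ error and support recovery. Full proofs are in the appendices.

## 3 Steerability

Let $D$ be one of the following operators.

- The gradient $\nabla$. *Test functions* are bounded $C^1$ functions with bounded gradient. If $S$ has a density $q$ with integrable weak gradient, its *score* is $\rho=-\nabla q/q$.
- The difference operator $Df(z)=B^{-T}\big(f(z+Be_j)-f(z)\big)_{j\le p}$, for an invertible matrix $B$. Test functions are bounded measurable functions. If $S$ has mass function $q$, its score is $\rho(s)=B^{-T}\big(q(s-Be_j)/q(s)-1\big)_{j\le p}$.

In both cases $D$ commutes with translations and maps $\langle w,\cdot\rangle$ to $w$. The score is integrable, and

$$\mathbb E\,Df(S)=\mathbb E[f(S)\rho(S)]\tag{3}$$

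for all test functions $f$, which in the discrete case must vanish where $q=0$. Any measurable function into $[0,1]$ or $[-1,1]$ is an almost sure limit of such functions into the same interval.

Throughout this section, $Z$ has mean zero and identity covariance.

**Definition 1.** *$Z$ is $\kappa$-steerable if for each unit vector $e$ there is a vector field $v_e$ with $\mathbb E|v_e(Z)|^2\le\kappa$ such that*

$$\mathbb E[\langle e,Z\rangle g(Z)]=\mathbb E\langle v_e(Z),Dg(Z)\rangle\tag{4}$$

*for all test functions and all linear functions $g$.*

The fields $v_e$ are directional versions of a Stein kernel [8]. Linear $g$ show that $\mathbb Ev_e(Z)=e$, so $\kappa\ge1$.

**Definition 2.** *For $\omega\ge1$, a random vector $W$ is $\omega$-smooth if $|\mathbb E\,Df(W)|\le\omega\sup|f|$ for all test functions $f$.*

In both theorems below, $Z_1,\dots,Z_m$ are independent copies of $Z$ with average $\bar Z$. The vector $W$ is independent of them and $\omega$-smooth, and $S=W+Z_1+\dots+Z_m$ is assumed to have a score $\rho$.

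### 3.1 Linearization

**Theorem 1.** *Let $Z$ be $\kappa$-steerable and put $\ell=\log(2\omega^2m)$. If $m\ge2\kappa\ell$, then for every unit vector $u$,*

$$\mathbb E\,|\langle u,\rho(S)-\bar Z\rangle|\le 3\sqrt{\kappa\ell}/m .$$

*Proof sketch.* Start from the derivative of $f(S)$ in direction $u$. Identity (4) lets each summand integrate part of this derivative by parts, leaving a derivative in a random residual direction. With suitable step sizes the residual shrinks, geometrically in the last steps, until $W$ can absorb it. See Appendix A. □

### 3.2 Deviation Bounds

For $\ell_\infty$ rates we need exponential tails.

**Definition 3.** *$Z$ is strongly $\kappa$-steerable if (4) holds with $D=\nabla$ and, for all unit $e$,*

$$\mathbb E\big[|v_e(Z)|^2\exp(|v_e(Z)|/\kappa)\big]\le\kappa,\qquad \mathbb E\big[|\langle e,Z\rangle|^3\exp(|\langle e,Z\rangle|/\sqrt\kappa)\big]\le\sqrt\kappa .$$

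**Theorem 2.** *Let $Z$ be strongly $\kappa$-steerable, $\varepsilon\in(0,1]$ and $t\ge1$. If $m\ge16\kappa\varepsilon^{-2}\big(t+\log(4\omega\sqrt\kappa/\varepsilon)\big)$, then for every unit vector $u$,*

$$\mathbb P\Big(\langle u,\rho(S)\rangle>(1+3\varepsilon)\sqrt{2t/m}\Big)\le e^{-t}.$$

*Proof sketch.* We cap the step size at $(1+\varepsilon)/m$ and track the residual with a hyperbolic cosine potential. The chain rule for entropy adds up the costs of the steps. This bounds $\mathbb E\nabla f(S)$ in terms of the entropy of $f(S)$, and we apply the bound to the tail event. See Appendix B. □

**Discussion.** The smoothness $\omega$ enters both theorems only through its logarithm. We can therefore take $W$ so small that it is statistically invisible, which is why $\phi(X)$ needs no density.

## 4 $\ell_\infty$-rates for Generative and Discriminative Model Estimation

### 4.1 Discriminative Estimation

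**Theorem 3.** *Fix any model $(h,\phi,\theta_0,\theta_1)$ with $\Delta\ne0$. Suppose that $\Sigma_\theta\succeq I/M$ on the segment $[\theta_0,\theta_1]$, and that $\mathbb E_{\theta_i}\langle b,\phi(X)-\mu_i\rangle^4\le M^2|b|^4$ for all $b$ and $i=0,1$. For every $n$ and $j$ there is a second model $(h',\phi,\theta_0',\theta_1')$ such that:*

1. *the laws of the data under the two models are within total variation $1/3$;*
2. *$|\Delta'_j-\Delta_j|\ge|\Delta|/(20M^2\sqrt n)$, and $\Delta_k'=c\Delta_k$ for all $k\ne j$ and some $c\ge1$.*

*Hence, in one of the two models, any discriminative estimator has $\ell_\infty$ error at least $|\Delta|/(40M^2\sqrt n)$ with probability at least $1/3$.*

*If the first model is (LC), so is the second, and its class covariances satisfy $\Sigma_i'\succeq\Sigma_i/2$ for $n\ge C$.*

For bounded $M$ and $s$ coefficients of unit size, $\ell_\infty$ consistency thus requires $n\gg s$.

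### 4.2 Generative Estimation

We first verify the conditions of Section 3.

**Lemma 1.** *(a) If $\operatorname{Var}g(Z)\le\kappa\,\mathbb E|Dg(Z)|^2$ whenever $g$ is a test function plus a linear function, then $Z$ is $\kappa$-steerable. (b) If $Z$ has Cheeger constant $\psi$, then $\psi^2\ge1/2$ and $Z$ is strongly $3600\psi^2$-steerable.*

**Lemma 2.** *A log-concave vector in $\mathbb R^p$ with mean zero and identity covariance is $3p$-smooth for $D=\nabla$.*

**Theorem 4.** *(General exponential families) Let $R\ge2$ satisfy $|\theta|\le R$ and $\|\Sigma\|_{\rm op}\le R$, and let $u\neq0$.*

*(a) Suppose $Z$ has Cheeger constant $\psi$. Let $t\ge1$ and $\varepsilon\in(0,1]$, and use (1) with $\delta=e^{-t}/R$. If $n\ge C\psi^2\varepsilon^{-2}(t+\log(\psi R/\varepsilon))$, then*

$$\mathbb P\Big(\langle u,\hat\theta-\theta\rangle>(1+\varepsilon)\|u\|_\theta\sqrt{2t/n}\Big)\le2e^{-t}.\tag{5}$$

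*(b) Suppose $Z$ has Poincaré constant $\kappa$, and use (1) with $\delta=1/(nR)$. If $n\ge10\kappa\log(nR)$, then for all $x>0$,*

$$\mathbb P\Big(|\langle u,\hat\theta-\theta-L_n\rangle|>\frac{x\|u\|_\theta}{\sqrt n}\Big)\le\frac7x\sqrt{\frac{\kappa\log(nR)}n}+\frac1n .$$

*In particular, $\sqrt n\langle u,\hat\theta-\theta\rangle/\|u\|_\theta$ converges in law to $\mathcal N(0,1)$ along any sequence of problems with $\kappa\log(nR)=o(n)$.*

The functional inequalities are needed only at the true parameter, and the estimator does not use $\psi$ or $\kappa$. The Gaussian family shows that the constant $\sqrt2$ in (5) cannot be lowered.

**Corollary 5.** *(Log-concave families) In any (LC) family and at every $\theta$, the unbiased estimator in (2) satisfies (5) once $n\ge C\varepsilon^{-2}(t+\log(p/\varepsilon))$.*

**Corollary 6.** *($\ell_\infty$ rates) Let $\sigma$ bound all $\sigma_j$ in both classes. Suppose either that both classes satisfy the assumptions of Theorem 4(a) and $n\ge C\psi^2\log(p\psi R)$, or that the family is (LC) and $n\ge C\log p$. Then, with $t=3\log p$, the estimate $\hat\Delta=\hat\theta_1-\hat\theta_0$ satisfies*

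$$\|\hat\Delta-\Delta\|_\infty\le10\,\sigma\sqrt{\log p/n}$$

*with probability at least $1-8/p^2$.*

Thus the guarantee of [2] for isotropic Gaussians holds in every log-concave family. In the (LC) case of Theorem 3 with bounded $M$ and $s\asymp p$, the generative approach needs order $\log p$ samples in both models. Every discriminative estimator needs order $p$ in one of them.

For (MRF) with bounded $\psi_X^2/\lambda_{\min}(\Sigma)$ and $R$ polynomial in $p$, the burn-in is $O(d\log p)$. On the complete graph this is about the square root of the number of parameters.

**Corollary 7.** *(Binary features) In (BIN), put $\kappa=C_G/\lambda_{\min}(\Sigma)$ and $\ell=\log(2p^2n)$. If $n\ge2\kappa\ell$, the second estimator in (2) satisfies, for every $j$,*

$$\mathbb E\,\big|\exp(\hat\theta_j-\theta_j)-1-(L_n)_j\big|\le3\sigma_j\sqrt{\kappa\ell}/n .$$

So each coordinate is estimated efficiently to first order once $n\gg\kappa\ell$.

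The next two results show that neither the change of estimator nor the factor $\psi^2$ can be avoided.

**Proposition 8.** *For each even $s<p$ there is an (LC) model with $I/4\preceq\Sigma_\theta\preceq I$ on $[\theta_0,\theta_1]$, in which $\Delta$ has $s$ entries equal to one and the rest zero. For $n\ge3$, the difference of the two MLEs has $\ell_\infty$ error at least $\sqrt s/(2n)-C/\sqrt n$ with probability at least $0.9$.*

For $s\asymp p$, the burn-in of the MLE is therefore at least of order $p/\log p$.

**Proposition 9.** *For every $K$ there is a dimension $p$ with the following property. For every $n$, some $p$-dimensional family has $\psi^2\le Cn$ and $\|\Sigma\|_{\rm op}\le1$ for all $\theta\in[-2,-1]^p$. Yet for some $u$, no estimator of $\langle u,\theta\rangle$ from $n$ samples has error at most $K\|u\|_\theta/\sqrt n$ with probability $3/4$ at all these $\theta$.*

**Related Work.** Efron [9] compared the efficiencies of the two approaches for Gaussians in fixed dimension. Portnoy [10] proved normal approximation for the MLE in exponential families when $p^2/n\to0$, and showed that it can fail beyond this range. Bias reduction gives efficient estimates of smooth functionals when $p\le n^\alpha$ with $\alpha<1$ [11, 12]. Theorem 4 allows $p$ to be exponential in $n$. Koehler, Heckett and Risteski [13] connected isoperimetry with statistical efficiency by comparing the asymptotic variances of score matching and the MLE. In our results, isoperimetry affects only the burn-in.

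Lemma 1(a) is the construction of Courtade, Fathi and Pananjady [8], and part (b) adapts an Orlicz inequality of Bobkov and Houdré [14]. Theorem 1 is related to central limit theorems in Fisher information and entropy [8, 15, 16, 17]. Those work with second moments of scores, whereas our $\ell_\infty$ rates require their tails, for sums that may be singular. Shrinking a residual with fresh samples is reminiscent of Gross's golfing scheme [18], and the hyperbolic cosine potential comes from balancing games [19].

## 5 $\ell_2$-rates and Support Recovery

### 5.1 Discriminative Approach

Suppose $\Delta$ has $s<p$ nonzero entries, each of magnitude at least one. Apply Theorem 3 with $j$ outside the support and $n\le s/(400M^4)$. The nonzero entries of $\Delta'$ then also have magnitude at least one, but the support is different. So every discriminative estimator misidentifies the support with probability at least $1/3$ in one of the two models.

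### 5.2 Generative Approach

Following [2], soft-threshold $\hat\Delta$ at $\lambda=10\sigma\sqrt{\log p/n}$. On the event of Corollary 6, entries off the support become zero and the others have error at most $2\lambda$. The $\ell_2$ error is thus at most $20\sigma\sqrt{s\log p/n}$, with a burn-in that does not involve $s$. Entries of magnitude at least one are all found once $n>400\sigma^2\log p$ as well.

The gap we have proved concerns $\ell_\infty$ error and support recovery. We do not claim one for $\ell_2$ or classification error, and we do not address the cost of computing $\nu_n$.

## A Proof of Theorem 1

Project each $v_e$ in $L^2$ onto the closed span of the fields $Dg$ appearing in (4). This preserves (4), does not increase the norm, and makes $v_e$ unique and hence linear in $e$. So $v_e=\tau e$ for a matrix field $\tau$ with $\mathbb E\tau(Z)=I$ and $\mathbb E|\tau(Z)w|^2\le\kappa|w|^2$.

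For step sizes $\eta_k$ chosen below, define

$$r_0=u,\qquad r_k=r_{k-1}-\eta_k\tau(Z_k)r_{k-1},\qquad H=\sum_{k=1}^m\eta_k\langle Z_k,r_{k-1}\rangle .$$

Conditioning on everything except $Z_k$ and using (4) gives

$$\mathbb E\langle Df(S),r_{k-1}-r_k\rangle=\eta_k\mathbb E[f(S)\langle Z_k,r_{k-1}\rangle].$$

Summing over $k$,

$$\mathbb E\langle Df(S),u\rangle=\mathbb E[f(S)H]+\mathbb E\langle Df(S),r_m\rangle .$$

Conditioning on the $Z_i$ bounds the last term by $\omega\sup|f|\cdot\mathbb E|r_m|$.

The average $\bar Z$ need not be a function of $S$, so we apply this identity to a function of both. Put $\xi=\langle u,\bar Z\rangle$, $x^2=\mathbb E|r_m|^2$ and $y^2=\mathbb E(H-\xi)^2$. By (3), with $f$ approximating the sign of $\langle u,\rho(S)\rangle-\mathbb E[\xi\mid S]$,

$$\mathbb E\big|\langle u,\rho(S)\rangle-\mathbb E[\xi\mid S]\big|\le y+\omega x.\tag{6}$$

**Convention.** In Theorem 1, $\bar Z$ is to be read as its conditional expectation given $S$. The two agree when $W=0$, as in Corollary 7. In general, $\langle u,S\rangle/m$ is a function of $S$, so

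$$\mathbb E\big(\xi-\mathbb E[\xi\mid S]\big)^2\le\mathbb E\langle u,W\rangle^2/m^2.\tag{7}$$

Appendix E accounts for this term.

**Step sizes.** Let $j_0=2\omega^2$ and

$$j_{i+1}=\min_\eta\big[\eta^2+j_i(1-2\eta+\kappa\eta^2)\big]=j_i-\frac{j_i^2}{1+\kappa j_i}.$$

Let $\eta_k$ be the minimizer for $i=m-k$. We have $\mathbb E|r_k|^2\le(1-2\eta_k+\kappa\eta_k^2)\mathbb E|r_{k-1}|^2$ and $\mathbb EH^2=\sum_k\eta_k^2\,\mathbb E|r_{k-1}|^2$. Telescoping gives

$$\mathbb EH^2+2\omega^2x^2\le j_m .$$

The reciprocals $z_i=1/j_i$ satisfy $z_{i+1}=z_i+z_i/(z_i+\kappa-1)$. Since $\log(1+1/a)\ge1/(a+1)$, each step increases $z+\kappa\log z$ by at least $\frac z{z+\kappa}+\frac\kappa{z+\kappa}=1$. Hence $z_m+\kappa\log z_m\ge m-\kappa\log j_0$. Considering the cases $z_m\ge m$ and $z_m<m$ gives $z_m\ge m-\kappa\ell\ge m/2$. Therefore $j_m\le1/m+2\kappa\ell/m^2$.

**Conclusion.** Since $\mathbb Er_{k-1}-\mathbb Er_k=\eta_k\mathbb Er_{k-1}$,

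$$m\,\mathbb E[H\xi]=\sum_k\eta_k\langle\mathbb Er_{k-1},u\rangle=1-\langle\mathbb Er_m,u\rangle\ge1-x .$$

As $\mathbb E\xi^2=1/m$, we get $y^2\le j_m-2\omega^2x^2-1/m+2x/m$. Using $2x/m\le\omega^2x^2+1/m^2$,

$$(y+\omega x)^2\le2(y^2+\omega^2x^2)\le(4\kappa\ell+2)/m^2\le9\kappa\ell/m^2,\tag{8}$$

because $\kappa\ell\ge\log2$. Together with (6), this proves the theorem. □

## B Proof of Theorem 2

Set

$$b=\frac{1+\varepsilon}m,\quad\beta=\frac\varepsilon{2\kappa},\quad\gamma=\frac\beta b,\quad \zeta=1-\beta\Big(1-\frac\varepsilon4\Big),\quad L=\frac{\varepsilon^2m}\kappa,$$

and let $F(r)=\cosh(\gamma|r|)-1$.

**Step 1: one step contracts $F$.** For $r\ne0$, let $e=r/|r|$ and $a=b\tanh(\gamma|r|/2)\le b$. The half-angle identities give

$$a\langle\nabla F(r),e\rangle=\beta F(r),\qquad a^2\gamma^2\cosh(\gamma|r|)\le\beta^2F(r).$$

Also $\|\nabla^2F(r+z)\|_{\rm op}\le\gamma^2\cosh(\gamma|r|)\exp(\gamma|z|)$, and $\gamma a\le1/\kappa$. Taylor's theorem, $\mathbb Ev_e=e$ and Definition 3 yield

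$$\mathbb EF(r-av_e(Z))\le(1-\beta+\beta^2\kappa/2)F(r)=\zeta F(r).\tag{9}$$

**Step 2: an entropy inequality.** Write $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$ and $U_k=W+Z_1+\dots+Z_k$. Fix $\lambda>0$ and let $\Lambda=\sup_{|w|\le b}\log\mathbb E\exp(\lambda\langle w,Z\rangle)$. We claim that for all $k$, all $r$, and all test functions $f$ with values in $[0,1]$,

$$\mathbb E\langle\nabla f(U_k),r\rangle\le\frac{\operatorname{Ent}f(U_k)+k\Lambda\,\mathbb Ef(U_k)}\lambda+\frac\omega\gamma\sqrt{2\zeta^kF(r)}.\tag{10}$$

The case $r=0$ is trivial. For $k=0$, the claim follows from $\omega$-smoothness and $2F(r)\ge\gamma^2|r|^2$.

Assume the claim for $k$, and put $g(z)=\mathbb Ef(z+U_k)$. With $a$ and $e$ as in Step 1, identity (4) gives

$$\mathbb E\langle\nabla f(U_{k+1}),r\rangle=a\,\mathbb E[\langle e,Z\rangle g(Z)]+\mathbb E\langle\nabla g(Z),r-av_e(Z)\rangle .$$

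By the variational formula for entropy, the first term is at most $(\operatorname{Ent}g(Z)+\Lambda\mathbb Eg(Z))/\lambda$. For the second term, fix $Z=z$ and apply (10) to the function $f(z+\cdot)$ and the vector $r-av_e(z)$. Then average over $z$, using Jensen's inequality and (9) for the square root. The chain rule

$$\operatorname{Ent}f(U_{k+1})=\operatorname{Ent}g(Z)+\mathbb E\operatorname{Ent}\big(f(Z+U_k)\mid Z\big)$$

completes the induction.

**Step 3: the tail event.** Let $\alpha=\sqrt{2t/m}$ and $\lambda=\alpha/b$. As $L\ge16t$, we have $\alpha\sqrt\kappa\le\varepsilon$. Definition 3 then gives $\Lambda\le\alpha^2/2+\alpha^3\sqrt\kappa/6\le(1+\varepsilon)t/m$. Hence

$$(t+m\Lambda)/\lambda\le(1+\varepsilon/2)(1+\varepsilon)\alpha\le(1+2\varepsilon)\alpha .$$

Next, $2F(u)\le\exp(\gamma)$ and $\gamma\le\beta m(1-\varepsilon/2)$. Thus $2\zeta^mF(u)\le\exp(-\beta m\varepsilon/4)=\exp(-L/8)$. Also $1/\gamma\le4\kappa/(\varepsilon m)\le4\sqrt{\kappa/m}$.

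Suppose the event $\{\langle u,\rho(S)\rangle>(1+3\varepsilon)\alpha\}$ has probability $P>\exp(-t)$. Apply (10) with $k=m$ and $r=u$, use (3), and let $f$ tend to the indicator of this event. That indicator has entropy $P\log(1/P)<Pt$. Dividing by $P$,

$$(1+3\varepsilon)\alpha<(1+2\varepsilon)\alpha+4\omega\sqrt{\kappa/m}\,\exp(t-L/16).$$

The assumption on $m$ bounds the last term by $\varepsilon/\sqrt m\le\varepsilon\alpha$. This is a contradiction. □

## C Proof of Theorem 3

Let $\bar\mu=\mu_1-\mu_0=\int_0^1\Sigma_{\theta_0+r\Delta}\Delta\,dr$, so that $\langle\Delta,\bar\mu\rangle\ge|\Delta|^2/M$. Put $b=\Delta/|\Delta|\pm2e_j$, with the sign chosen so that $\pm\bar\mu_j\ge0$. Then $|b|\le3$, $|b_j|\ge1$ and $\langle b,\bar\mu\rangle\ge|\Delta|/M$.

With $\eta=1/(20M\sqrt n)$, define

$$h'(dx)=\exp(-\eta\langle b,\phi(x)\rangle^2/2)\,h(dx),\qquad\theta_i'=\theta_i+\eta\langle b,\mu_i\rangle b .$$

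Then $\Delta'=\Delta+\eta\langle b,\bar\mu\rangle b$, which proves claim 2.

The density of $P_i'$ with respect to $P_i$ is proportional to $w_i=\exp(-\eta\langle b,\phi-\mu_i\rangle^2/2)$. Under $P_i$ we have $\|1-w_i\|_{L^2}\le9\eta M/2=9/(40\sqrt n)$. Therefore

$$\chi^2(P_i'\|P_i)=\frac{\operatorname{Var}w_i}{(\mathbb Ew_i)^2}\le\frac{(9/31)^2}n\le\frac1{10n}.$$

The Kullback–Leibler divergence for all $2n$ samples is at most $1/5$, and Pinsker's inequality gives claim 1. A discriminative estimator is the same function of the data in both models, so the error bound follows by Le Cam's two-point argument.

In the (LC) case, $h'$ is log-concave. Affine functions $\xi$ satisfy $\|\xi\|_{L^4}\le C\|\xi\|_{L^2}$ under log-concave laws, by Borell's lemma. Hence for $n\ge C$,

$$\mathbb E_{P_i'}\xi^2\ge\mathbb E_{P_i}[w_i\xi^2]\ge\mathbb E_{P_i}\xi^2-\|1-w_i\|_{L^2}\|\xi\|_{L^4}^2\ge\tfrac12\mathbb E_{P_i}\xi^2 .$$

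Taking $\xi$ centered under $P_i'$ gives $\Sigma_i'\succeq\Sigma_i/2$. □

## D Proofs of Lemmas 1 and 2

**Lemma 1(a).** The functional $Dg\mapsto\mathbb E[\langle e,Z\rangle g(Z)]$ is bounded by $\sqrt\kappa\,\|Dg\|_{L^2}$. The Riesz representation theorem gives $v_e$. □

**Lemma 1(b).** If $g$ is $C^1$ with median zero, then

$$\mathbb E|g|\le\psi\,\mathbb E|\nabla g|.\tag{11}$$

To see this, apply the Cheeger inequality to $K\tanh(g/K)$ and let $K\to\infty$.

*Moments.* Write $Z_e=\langle e,Z\rangle$, and let $\xi$ be $Z_e$ minus its median, so $1\le\mathbb E\xi^2\le2$. Applying (11) to $\operatorname{sign}(\xi)|\xi|^k$ gives $\mathbb E|\xi|^k\le k\psi\,\mathbb E|\xi|^{k-1}$. Hence $2\psi^2\ge1$, and for $k\ge2$,

$$\mathbb E|Z_e|^k\le2^k\mathbb E|\xi|^k\le4\,k!\,(2\psi)^{k-2}.$$

Let $N(x)=(1+x)\log(1+x)-x$, whose convex conjugate on $[0,\infty)$ is $N^*(y)=\exp(y)-1-y$. Summing power series gives

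$$\mathbb EN^*\Big(\frac{|Z_e|}{4\psi}\Big)\le\frac1{2\psi^2},\qquad\mathbb E\Big[|Z_e|^3\exp\Big(\frac{|Z_e|}{60\psi}\Big)\Big]\le\frac{48\psi}{(1-1/30)^4}\le60\psi .$$

The second bound is the condition on $Z_e$ in Definition 3.

*An Orlicz inequality.* Let $g$ be $C^1$ with bounded gradient and median zero. Apply (11) to $\operatorname{sign}(g)N(|g|)$. Young's inequality and $N^*(N'(x))=x-\log(1+x)\le N(x)$ give

$$\mathbb EN(|g|)\le\tfrac12\mathbb E\big[N'(|g|)\cdot2\psi|\nabla g|\big]\le\tfrac12\mathbb EN(|g|)+\tfrac12\mathbb EN(2\psi|\nabla g|).$$

So $\mathbb EN(|g|)\le\mathbb EN(2\psi|\nabla g|)$. By Young's inequality again,

$$\frac{\mathbb E[Z_eg]}{4\psi}\le\Phi(\nabla g),\qquad\text{where}\quad\Phi(V)=\frac1{2\psi^2}+\mathbb EN(2\psi|V|).$$

This holds whatever the median of $g$, since $\mathbb EZ_e=0$.

*Duality.* By scaling, the left side is a well-defined linear functional of $\nabla g\in L^2$. The functional $\Phi$ is convex, and it is bounded on balls of $L^2$ because $N(x)\le x^2/2$. The Hahn–Banach and Riesz theorems therefore give $v_e\in L^2$ satisfying (4), with $\mathbb E\langle v_e,V\rangle/(4\psi)\le\Phi(V)$ for all $V\in L^2$.

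Put $y=|v_e|/(8\psi^2)$ and choose

$$V=\frac{\exp(y)-1}{2\psi}\,\frac{v_e}{|v_e|}\,\mathbf 1\{0<y\le K\}.$$

This is the equality case of Young's inequality. Letting $K\to\infty$ gives $\mathbb EN^*(y)\le1/(2\psi^2)$. Comparing power series shows that $N^*(y)\ge y^2\exp(y/3)/2$. Hence

$$\mathbb E\big[|v_e|^2\exp(|v_e|/(24\psi^2))\big]\le64\psi^2,$$

which implies the remaining condition. □

**Lemma 2.** Replace $Z$ by $(Z+\delta G)/\sqrt{1+\delta^2}$ and let $\delta\to0$ at the end. We may then assume the density is $\exp(-V)$, with $V$ smooth and convex and $\nabla V$ Lipschitz. Integration by parts gives $\mathbb E\nabla V(Z)=0$ and $\mathbb E\langle\nabla V(Z),Z\rangle=p$. It suffices to show $\mathbb E|\partial_uV(Z)|\le3p$ for unit $u$.

Let $Q(z,x)=V(z)-V(x)-\langle\nabla V(x),z-x\rangle\ge0$. Since $Z$ has mean zero and identity covariance,

$$\partial_uV(x)=\mathbb E[V(Z)Z_u]-\mathbb E[Q(Z,x)Z_u].$$

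Moreover $\mathbb EQ(z,Z)=V(z)-\mathbb EV(Z)+p$. Every log-concave density satisfies $\operatorname{Var}V(Z)\le p$ [20]. Averaging over $x$ gives

$$\mathbb E|\partial_uV(Z)|\le\sqrt p+\mathbb E\big[(V(Z)-\mathbb EV(Z)+p)\,|Z_u|\big]\le2\sqrt p+p\le3p.\qquad\square$$

## E Proofs of Theorem 4 and Corollaries 5–7

**Theorem 4.** Consider the unobserved vector $Y^*=T+\delta G+\delta^2\theta$. Completing the square shows that its density is

$$\exp\big(\langle\theta,y\rangle-nA(\theta)-\delta^2|\theta|^2/2\big)\,(\nu_n*\varphi_\delta)(y).$$

Put $\theta^*=-\nabla\log(\nu_n*\varphi_\delta)(Y^*)$. Then $\theta^*-\theta$ is the score of $Y^*$. After an affine change of variables,

$$\theta^*-\theta=\Sigma^{-1/2}\rho(S),\qquad S=W+\sum_{i=1}^nZ_i,\qquad W=\delta\Sigma^{-1/2}G.$$

By Gaussian integration by parts, $W$ is $\omega$-smooth for any $\omega\ge\max(1,\|\Sigma\|_{\rm op}^{1/2}/\delta)$.

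Given $T$, the vectors $Y^*$ and $T+\delta G$ are Gaussian, at total variation distance at most $\delta|\theta|/2$. So replacing $(T,\theta^*)$ by $(T,\hat\theta)$ changes any probability by at most $\delta R/2$.

*Part (a).* Apply Lemma 1(b) and Theorem 2 with $m=n$, $\omega=R^2\exp(t)$, accuracy $\varepsilon/3$, and the unit vector $\bar u=\Sigma^{-1/2}u/\|u\|_\theta$.

*Part (b).* Apply Lemma 1(a) and Theorem 1 with $m=n$ and $\omega=nR^2$, so that $\ell\le5\log(nR)$. We have $\langle u,L_n\rangle=\|u\|_\theta\,\xi$ with $\xi=\langle\bar u,\bar Z\rangle$. It remains to compare $\xi$ with $\mathbb E[\xi\mid S]$.

By (7), the difference has $L^1$ norm at most $\delta\,\lambda_{\min}(\Sigma)^{-1/2}/n$. **For part (b) we therefore also require $R\ge\|\Sigma^{-1}\|_{\rm op}$.** This affects only the logarithm, and part (a) does not need it. The difference is then at most $1/n^2$. Since $\kappa\ell\ge\log32$, the bounds (6) and (8) give

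$$\mathbb E|\langle\bar u,\rho(S)\rangle-\xi|\le\frac{\sqrt{4\kappa\ell+2}+1}n\le\frac{3\sqrt{\kappa\ell}}n\le\frac{7\sqrt{\kappa\log(nR)}}n .$$

Markov's inequality gives the stated bound.

Finally, the Poincaré inequality applied to truncations of $Z_e^2$ gives $\mathbb EZ_e^4\le1+4\kappa$. Lyapunov's central limit theorem therefore applies to $\langle u,L_n\rangle$ when $\kappa=o(n)$. □

**Corollary 5.** Take $W=Z_n$ and $m=n-1$. By Lemma 2 we may take $\omega=3p$, and the density of $W$ has bounded variation. Its convolution with another density thus has an integrable weak gradient, so $S$ has a score. Log-concave densities are locally Lipschitz inside their support, so weak and classical gradients agree almost everywhere. Hence $\hat\theta-\theta=\Sigma^{-1/2}\rho(S)$. Apply Lemma 1(b) with $\psi\le C$ and Theorem 2 with accuracy $\varepsilon/6$. The slack absorbs the factor $\sqrt{n/(n-1)}$. □

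**Corollary 6.** Use (5) with $\varepsilon=1$ and $u=\pm e_j$ in both classes. There are $4p$ events, each of probability at most $2p^{-3}$, and $4\sqrt6\le10$. □

**Corollary 7.** Use the difference operator with $B=\Sigma^{-1/2}$. In the original coordinates it is $\Sigma^{1/2}\nabla^+$, where $\nabla_j^+g(x)=g(x+e_j)-g(x)$. Since

$$\operatorname{Var}(g\mid X_{-j})\le\mathbb E\big[\mathbf 1\{X_j=0\}(\nabla_j^+g(X))^2\mid X_{-j}\big],$$

Lemma 1(a) applies with the stated $\kappa$.

As $\|\Sigma\|_{\rm op}\le p/4$, we have $|Df|\le p\sup|f|$, so $W=0$ is $p$-smooth. The law of $T$ gives $(\Sigma^{-1/2}\rho(S))_j=\exp(\hat\theta_j-\theta_j)-1$. Apply Theorem 1 with $u=\Sigma^{-1/2}e_j/\sigma_j$. □

## F Proofs of Propositions 8 and 9

**Proposition 8.** Take independent coordinates of three kinds:

- $s/2$ exponentials, with rate $1$ in class 0 and rate $2$ in class 1;
- $s/2$ unit-variance Gaussians, with mean $0$ in class 0 and mean $1$ in class 1;
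- $p-s$ unit-variance Gaussians, with mean $0$ in both classes.

The Fisher information lies between $I/4$ and $I$, and $\Delta=(-\mathbf 1,\mathbf 1,0)$. The unit vector $b=(\mathbf 1,\mathbf 1,0)/\sqrt s$ is orthogonal to $\Delta$.

The MLE of an exponential rate $\lambda$ has mean $n\lambda/(n-1)$ and variance at most $C\lambda^2/n$. So the error of the MLE difference along $b$ has mean $-\sqrt s/(2(n-1))$ and variance at most $C/n$. Rotate coordinates so that $b=e_1$ and $\Delta=e_2+\dots+e_{s+1}$, and apply Chebyshev's inequality. □

**Proposition 9.** Let the coordinates be independent Gamma variables with shape $1/n$ and rates $\lambda_j=-\theta_j\in[1,2]$. Then $\|\Sigma\|_{\rm op}\le1$.

At rate one, the survival function is at most the density, so $\mathbb E|g(X)-g(0)|\le\mathbb E|g'(X)|$. Each standardized coordinate thus has Cheeger constant $\sqrt n$. Taking products increases the Cheeger constant by at most a factor $2\sqrt6$ [14], so $\psi^2\le24n$.

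The sufficient statistics $T_j$ are exponential with rates $\lambda_j$, whatever $n$ is. For $u=\mathbf 1/\sqrt p$ we have $\|u\|_\theta/\sqrt n\le2$. It therefore suffices to rule out error $2K$.

Let $\lambda$ be uniform on $[1,2]$, and let $T_1$ be exponential with rate $\lambda$. We claim that

$$\frac{|\mathbb E[\lambda\,\eta(\lambda)]|}{\|\mathbb E[\eta(\lambda)\mid T_1]\|_{L^2}}\tag{12}$$

is unbounded over bounded mean-zero functions $\eta\neq0$. Otherwise, the Riesz theorem gives $g\in L^2$ with $\mathbb E[g(T_1)\mid\lambda]=\lambda$ almost everywhere, after adding a constant to $g$. Then $\int_0^\infty g(x)\exp(-\lambda x)\,dx=1$ for all $\lambda>1$, by analytic continuation. This is impossible, as the integral tends to zero when $\lambda\to\infty$.

Choose $\eta$ for which (12) exceeds $\sqrt{50}\,(4K+4)$. Scale it so that the denominator equals $1/\sqrt{50p}$, with $p$ large enough that $1+\eta\ge0$. Draw the $\lambda_j$ independently, either from the uniform density or from the density $1+\eta$.

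The two resulting laws of $T$ have Kullback–Leibler divergence at most $1/50$, and so total variation distance at most $0.1$. The two prior means of $\langle u,\theta\rangle$ differ by more than $4K+4$. By Chebyshev's inequality, $\langle u,\theta\rangle$ is within $2$ of its prior mean with probability at least $15/16$.

An estimator with error at most $2K$ with probability $3/4$ would thus identify the prior with probability at least $11/16$ under each. This forces total variation at least $3/8$, a contradiction. □
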